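# SAMPLING WITH REPLACEMENT SETS A SPEED LIMIT FOR STABILIZER ANNEALING IN ADAM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

On separable linear data, full-batch Adam can follow an exponentially decaying stabilizer forever. We ask how fast the stabilizer may decay when gradients are sampled and the representation is learned. For homogeneous networks of order $L>1$, the critical scale is
$$\log(1/\epsilon_t)\asymp t\log\log t/\log t .$$
Consider a smooth, nondegenerate KKT direction of the margin problem at which each support gradient is obtuse to another and no two are orthogonal. Draw batches with replacement and anneal faster than a large multiple of the critical scale. Then Adam almost surely cannot settle at that direction, whatever its constant step, batch size and memories $\beta_1^2<\beta_2$.

If the stabilizer decays more slowly than the second-moment memory, a run converging to that direction has infinitely many single-step margin jumps of the maximal order $\|w_t\|^{L-1}$. For faster schedules and for $\epsilon=0$, the same holds if the normalized preconditioner converges and the conditions hold in its limiting metric.

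Conversely, start at large scale near an isolated $C^2$ local max-margin direction. At a small multiple of the critical scale, Adam converges to it with high probability, with bounded margin increments. Small exponential rates also give convergence without jumps, provided the data are reshuffled or all support gradients are mutually acute. The critical constant is not determined.

## 1 INTRODUCTION

Adam's stabilizer decides which classifier it selects. On separable data, a constant stabilizer leads to Euclidean max-margin directions (Wang et al., 2021; 2022). Removing it can lead to $\ell_\infty$ directions (Zhang et al., 2024) or to a history-dependent metric (Gronich and Vardi, 2026b). Exponential annealing interpolates between the first two behaviors (Wang et al., 2026). Anonymous (2026) resolves the whole trajectory of exponentially annealed Adam for linear models, full batches and small fixed steps. That paper names stochastic gradients and evolving representations as the next problems.

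We take up both together. One might expect sampling to add only fluctuations around the deterministic picture, at least when the step is small and $\beta_2$ is close to one. Our main theorem shows that this expectation fails for independent batches, at every exponential rate.

**From sampling gaps to jumps.** While an example is not drawn, the denominator keeps shrinking, so the example's next update grows. A sufficiently large update overshoots and harms a conflicting example. The loss is exponential in the margin, so the reply is exponentially larger. Adam's normalization stops this exchange only at parameter steps of order one. In a linear model such a step changes margins by a bounded amount. In a deep network it can change them by order $\|w_t\|^{L-1}$.

**From jumps to a critical schedule.** Suppose the stabilizer decays at rate $\vartheta$ per update. Typical margin increments then have size $\vartheta$, and an example must be missed for about $\vartheta^{-1}\log(1/\vartheta)$ updates before it overshoots. The longest sampling gap up to time $t$ has order $\log t$. The two lengths agree when $\vartheta$ has order
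$$\psi_t=\frac{\log\log t}{\log t}.$$
We prove both sides of this threshold. Under the local hypotheses of Section 4, the outcomes are as follows.

| Sampling | Annealing rate | Support gradients | Can Adam settle? |
|---|---|---|---|
| With replacement | Large multiple of $\psi_t$, exponential, or $\epsilon=0$ | Conflicting | Almost surely not |
| With replacement | Small multiple of $\psi_t$ | Any | Yes |
| Reshuffling | Small constant | Any | Yes |
| With replacement | Small constant | Mutually acute | Yes |

The first row holds for every initialization, step and batch size. The other rows show that fast annealing, replacement and conflict each matter.

## 2 RELATED WORK

**Stabilizer annealing.** Wang et al. (2026) analyze a memoryless annealed method, and Anonymous (2026) keeps both moment filters at a fixed step. Both are deterministic and linear. We borrow their device of dividing the example losses by the stabilizer. The latter paper's pole condition $\beta_2e^{2\vartheta}<1$ separates the two parts of our Theorem 1.

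**Implicit bias in deep networks.** Lyu and Li (2020) and Ji and Telgarsky (2020) establish KKT limits and directional convergence for gradient flow. Schechtman and Schreuder (2025) obtain KKT limit points for constant-step SGD. For Adam, Wang et al. (2021) treat a constant stabilizer, and Gronich and Vardi (2026a) treat decaying steps.

The closest result is that of Gronich and Vardi (2026b), who study continuous-time full-batch Adam with $\epsilon=0$. They assume vanishing loss and a normalized margin bounded below. For constant steps and $L>2$, they show that the rescaled second moment converges, the updates vanish, and limit directions are weighted-Euclidean KKT points. Theorem 1(b) shows that, with independent batches, this behavior has probability zero at regular conflicting limits.

**Sampling and instability.** For SGD on separable linear data, sampling with and without replacement give the same limit (Nacson et al., 2019). Baek et al. (2026) analyze incremental Adam on linear data and observe similar directions under the different sampling schemes. The counterexamples of Reddi et al. (2018) choose the problem after the memories, while Zhang et al. (2022) prove convergence guarantees for a fixed smooth problem when $\beta_2$ is large. Our obstruction persists on a fixed network as $\beta_2\to1$.

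Late instabilities of Adam were reported by Thilak et al. (2022), and Liu et al. (2026) attribute them to finite precision. Our mechanism operates in exact arithmetic.

**Tools.** The logarithmic length of the longest gap is classical (Erdős and Rényi, 1970). Critical schedules have a precedent in simulated annealing (Hajek, 1988). Our stability proof uses the distance argument for relaxation methods (Motzkin and Schoenberg, 1954), a sweeping-process limit (Moreau, 1977), and the margin monotonicity calculation of Lyu and Li (2020).

## 3 PROBLEM SETUP

Let $f_1,\dots,f_n:\mathbb R^d\to\mathbb R$ be the signed margins of a network. They are locally Lipschitz and positively homogeneous of order $L>1$. Put $F=\min_i f_i$ and $R=\frac1n\sum_i\ell(f_i)$, where $\ell$ is the exponential or logistic loss. Outside regions where $f_i$ is $C^1$, $\nabla f_i$ denotes any fixed measurable backpropagation rule.

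Given batches $B_t$ of size $b$, Adam (Kingma and Ba, 2015) starts from $m_0=v_0=0$ and iterates
$$
\begin{aligned}
g_t&=\frac1b\sum_{i\in B_t}\ell'(f_i(w_t))\nabla f_i(w_t),\\
m_t&=\beta_1m_{t-1}+(1-\beta_1)g_t,\qquad v_t=\beta_2v_{t-1}+(1-\beta_2)g_t^{\odot2},\\
w_{t+1}&=w_t-\eta D_t^{-1}m_t/C_{1,t},\qquad D_t=\operatorname{Diag}\big(\sqrt{v_t/C_{2,t}}+\epsilon_t\big).
\end{aligned}\tag{1}
$$
Here $\eta>0$ is fixed, $C_{j,t}$ is either $1$ or $1-\beta_j^t$, and $0/0=0$. We assume $\beta_1\ge0$ and $\beta_1^2<\beta_2<1$. By Cauchy–Schwarz, the updates are then uniformly bounded.

Under *sampling with replacement*, all batch entries are independent and uniform. Under *reshuffling*, $b$ divides $n$ and each epoch visits every example once, in any order.

**Schedules.** For a positive stabilizer, put $\vartheta_t=\log(\epsilon_t/\epsilon_{t+1})$ and assume $\vartheta_t\to\vartheta\in[0,\infty)$. The exponential–polynomial schedules of Anonymous (2026) have $\vartheta>0$. For $\epsilon_t\equiv0$, put $\vartheta=\infty$. The decay rate of the second-moment memory is $\kappa=\frac12\log(1/\beta_2)$.

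**Geometry.** Let $F(u)=1$, suppose the $f_i$ are $C^1$ near $u$, and let $P$ be a positive definite diagonal matrix. Define
$$
S=\{i:f_i(u)=1\},\qquad z_i=\nabla f_i(u/\|u\|),\qquad G=(z_i^\top P^{-1}z_k)_{i,k\in S}.
$$
We call $(u,P)$ a *KKT pair* if $Pu=\sum_{i\in S}\lambda_iz_i$ with $\lambda\ge0$. This is the KKT condition for
$$\min_w\ \tfrac12w^\top Pw\quad\text{subject to}\quad F(w)\ge1.\tag{2}$$
A KKT pair is:

- *regular* if the $z_i$, $i\in S$, are linearly independent and $\lambda>0$;
- *conflicting* if $G$ has no zero entry and every row has a negative entry.

For example, the pair is conflicting if both labels occur in $S$ and the unsigned tangent kernel, in the metric $P$, is entrywise positive on $S$.

**Observables.** A run *converges to $u$* if $\|w_t\|\to\infty$ and $w_t/\|w_t\|\to u/\|u\|$. It *jumps* if
$$
\limsup_{t\to\infty}\ \frac{\max_i|f_i(w_{t+1})-f_i(w_t)|}{\|w_t\|^{L-1}}>0.\tag{3}
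$$
Bounded updates make this the largest possible order. In a convergent run that jumps, infinitely many single updates change the loss of an example by a factor $\exp(\pm\Omega(\|w_t\|^{L-1}))$.

A run *settles at $(u,P)$* if it converges to $u$, does not jump, and satisfies $D_t/\|D_t\|\to P$.

## 4 THEORY

We first state the obstruction. We then give three ways of avoiding it, the first of which shows that its scale is sharp.

### 4.1 FAST ANNEALING FORCES JUMPS

**Theorem 1 (Speed limit).** *For each regular conflicting pair $(u,I)$ there is a finite constant $c_+(u)$, independent of the step, initialization and schedule, with the following property. Sample with replacement, and fix any $\eta>0$ and $w_1$. Almost surely, the statements below hold simultaneously for all pairs.*

*(a) Suppose $\vartheta<\kappa$, the pair $(u,I)$ is regular and conflicting, and $\liminf_t\vartheta_t/\psi_t>c_+(u)$. If the run converges to $u$, then it jumps.*

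*(b) Suppose $\vartheta\ge\kappa$, which includes $\epsilon_t\equiv0$, and the pair $(u,P)$ is regular and conflicting. If the run converges to $u$ and $D_t/\|D_t\|\to P$, then it jumps.*

The rate condition in (a) holds whenever $\vartheta>0$. Hence, under any exponential schedule or with no stabilizer, Adam almost surely settles at no regular conflicting pair. No choice of step, batch size or admissible memories changes this.

### 4.2 SHARPNESS OF THE THRESHOLD

**Theorem 2 (Three safe regimes).** *Let the $f_i$ be $C^2$ near $u$. Suppose $u$ is a strict local minimizer and an isolated KKT point of (2) with $P=I$. There are $c_->0$ and a neighborhood $U$ of $u$ with the following property. Assume one of these conditions:*

*(a) sampling is with replacement, and for some $\alpha>0$ and all large $t$ we have $0\le\vartheta_t\le c_-\psi_t$ and $\log(1/\epsilon_t)\ge t^\alpha$;*

*(b) sampling is by reshuffling, and $0<\vartheta\le c_-$;*

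*(c) sampling is with replacement, $0<\vartheta\le c_-$, and all entries of $G$ are positive.*

*Fix any $\eta>0$ and $w^0\in U$, and start from $w_1=\varrho w^0$. With probability tending to one as $\varrho\to\infty$, the run settles at $(u,I)$ and*
$$
\frac{w_t}{(\log(1/\epsilon_t))^{1/L}}\to u,\qquad \frac{\log R(w_t)}{\log\epsilon_t}\to1.
$$
*In cases (a) and (b), the one-step margin changes are bounded on this event.*

Suppose $u$ satisfies the hypotheses of both theorems, and take $\vartheta_t=c\psi_t$. Then $\log(1/\epsilon_t)\sim ct\log\log t/\log t$. For $0<c\le c_-$, Adam can converge to $u$ with bounded margin increments. For $c>c_+(u)$, almost every run that converges to $u$ has increments of order $\|w_t\|^{L-1}$ infinitely often.

**Proof idea.** Suppose a run converges without jumping. The logarithms $y_t$ of its normalized support losses then obey
$$y_{t+1}\approx y_t+r_t\mathbf 1-G\mu_t,$$
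where $r_t$ is the decay rate of the denominator and $\mu_t$ is normalized momentum (Appendix B). This recursion need not be near equilibrium, because the absence of jumps still permits polynomially large oscillations.

A Lyapunov function and a decomposition into bursts show that the run nevertheless visits certain *contact* states polynomially often (Appendix C). From a contact, one explicit string of $O(\log t)$ batches makes the normalized loss explode. Above the critical rate this string is short enough to occur almost surely, which is a contradiction (Appendix D).

For Theorem 2, the distance to a moving margin set can grow only at the annealing rate. This gives a large-deviation bound of the matching order (Appendix E).

## 5 AN EXPLICIT NETWORK

On the width-one deep linear architecture used by Gronich and Vardi (2026b), no hypothesis on the limit is needed. Let $L\ge2$ be an integer and $w=(x,h_1,\dots,h_{L-1})\in\mathbb R^{L+1}$. Put
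$$
f_i(w)=h_1\cdots h_{L-1}\,p_i^\top x,\qquad p_1=(1,-\delta),\quad p_2=(-\delta,1),
$$
where $0<\delta<1$ and $(L-1)(1-\delta)^2<4\delta$.

**Corollary 3 (Replacement versus reshuffling).** *There is a finite $c_+$ with the following property. Sample with replacement, and suppose $\epsilon_t\equiv0$ or $\liminf_t\vartheta_t/\psi_t>c_+$. Then, for every initialization and step, Adam on this network almost surely settles nowhere. In contrast, Theorem 2(a,b) applies at each Euclidean max-margin point.*

The proof is in Appendix F. For a small exponential rate and a suitable initialization, two runs with identical hyperparameters thus have opposite outcomes. The reshuffled run settles, and the independently sampled run almost surely does not.

## 6 DISCUSSION AND LIMITATIONS

The threshold is located up to a constant factor, and we do not prove that there is a single critical constant. The network must be smooth near the limit, which excludes limits on a ReLU kink. Theorem 2 is local. Theorem 1(b) leaves open a preconditioner that degenerates or fails to converge. A constant stabilizer is covered by neither theorem.

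The jumps concern individual margins. We do not prove that the total loss spikes or that the run loses its fit to the data.

The obstruction can also take a long time to appear. Estimate (17), applied with a small constant rate $\vartheta$, bounds the probability of a first instability at any given update by $\exp(-c\vartheta^{-1}\log(1/\vartheta))$. We report no experiments.

## 7 CONCLUSION

In deep networks, the sampling scheme limits how fast Adam's denominator may decay. At regular conflicting margin solutions, independent batches exclude settling at every exponential rate, including the rate set by the second-moment memory when $\epsilon=0$. Where both theorems apply, the critical rate has order $\log\log t/\log t$ per update. Reshuffling permits a positive constant rate.

## A PROOF GUIDE AND CONVENTIONS

Appendices B–D prove Theorem 1, Appendix E proves Theorem 2, and Appendix F proves Corollary 3.

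For vectors indexed by examples, $|\cdot|$ is the $\ell_1$ norm. We write $\Delta x_t=x_{t+1}-x_t$ and $x_\pm=\max(\pm x,0)$. The multiplicity of $i$ in $B_t$ is $n_{i,t}$. A *pure $i$ batch* consists of $b$ copies of $i$.

Positive constants $c,C$ may change between lines. They depend only on the network, the pair $(u,P)$, $n$, $b$ and the memories. Constants in $O(\cdot)$, and the time after which a statement holds, may also depend on the step and schedule. In Appendices B–D they may depend on the realized run as well.

## B NORMALIZED DYNAMICS

Put $\rho_t=\|w_t\|$ and
$$
E_t=\begin{cases}\epsilon_t,&\vartheta<\kappa,\\ \epsilon_t+(\beta_2\|v_{t-1}\|_\infty)^{1/2},&\vartheta\ge\kappa,\end{cases}
\qquad r_t=\log\frac{E_t}{E_{t+1}}.
$$
Let $\omega_{i,t}=(n_{i,t}/b)|\ell'(f_i(w_t))|\rho_t^{L-1}$, and let $\nu_t=\beta_1\nu_{t-1}+(1-\beta_1)\omega_t$ with $\nu_0=0$. Define the normalized losses, momenta and impulses by
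$$
a_{i,t}=e^{y_{i,t}}=\frac{\eta\rho_t^{2L-2}e^{-f_i(w_t)}}{E_t},\qquad
\mu_t=\frac{\eta\rho_t^{L-1}\nu_t}{E_t},\qquad
\xi_t=\frac{(1-\beta_1)\eta\rho_t^{L-1}\omega_t}{E_t}.
$$
Set them to zero if $E_t=0$. Both $a_t$ and $\mu_{t-1}$ are determined before $B_t$ is drawn, and neither definition refers to the limit of the run.

**Lemma 4 (Recurrence in the absence of jumps).** *Sample with replacement. Suppose $\epsilon_t\equiv0$, or $\vartheta_t\ge\psi_t$ eventually. Outside one null set, the following holds.*

*Let the run converge to $u$ without jumping, with $F(u)=1$ and the $f_i$ of class $C^1$ near $u$. If $\vartheta<\kappa$, put $P=I$. Otherwise assume $D_t/\|D_t\|\to P\succ0$. Then $(u,P)$ is a KKT pair, and*
$$
D_t/E_t\to P,\qquad r_t\to\min(\vartheta,\kappa),\qquad |a_t|=o(\rho_t^{L-1}),\qquad t/\log t=O(\rho_t^L).
$$
*After restricting all vectors to $S$,*
$$
\mu_t=\gamma_t\mu_{t-1}+\xi_t,\qquad
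\Delta y_t=r_t\mathbf 1-G\mu_t+o(|\mu_t|+r_t),\tag{4}
$$
*where $\gamma_t\to\gamma\le\beta_1/\sqrt{\beta_2}<1$. Eventually $r_t\ge\psi_t$ and*
$$c\,a_{i,t}\mathbf 1_{\{i\in B_t\}}\le\xi_{i,t}\le a_{i,t}\mathbf 1_{\{i\in B_t\}}.\tag{5}$$

*Proof.* **1. Gradients are small relative to the denominator.** Updates are bounded and $\rho_t\to\infty$. Hence $\rho_{t+1}/\rho_t\to1$, $\rho_t=O(t)$, and
$$\Delta f_i(w_t)=\rho_t^{L-1}(z_i+o(1))^\top\Delta w_t.\tag{6}$$
The absence of jumps therefore gives $z_i^\top\Delta w_t\to0$ for all $i$.

Fix $\beta'\in(\beta_1,\sqrt{\beta_2})$. Since $-g_t=\sum_i\omega_{i,t}(z_i+o(1))$, unrolling the momentum gives
$$-m_t=\sum_i\nu_{i,t}z_i+o(|\nu_t|+\beta'^{\,t}).\tag{7}$$
Some gradient is nonzero, so $\beta_2^{t/2}=O(\|D_t\|)$. Thus $\beta'^{\,t}/\|D_t\|$ decays exponentially.

Euler's identity gives $z_i^\top u>0$ for all $i$. Consequently $\|\sum_i q_iz_i\|\ge c|q|$ for every $q\ge0$. Combining these facts,
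$$
\eta\|m_t\|^2/\|D_t\|\le|m_t^\top\Delta w_t|=o(\|m_t\|+\beta'^{\,t}).
$$
Hence $\|m_t\|=o(\|D_t\|)$. We also have $\|D_{t-1}\|=O(\|D_t\|)$ and $(1-\beta_1)g_t=m_t-\beta_1m_{t-1}$. It follows that $\|g_t\|=o(\|D_t\|)$.

**2. The denominator.** If $\vartheta<\kappa$, then $Y_t=\|v_t\|_\infty/\epsilon_t^2$ satisfies
$$Y_t\le(\beta_2e^{2\vartheta}+o(1))Y_{t-1}+o(1+Y_t).$$
So $Y_t\to0$ and $D_t/E_t\to I$. In this case $r_t=\vartheta_t$.

If $\vartheta\ge\kappa$, Step 1 gives $\|D_t\|/E_t\to1$ and
$$E_{t+1}=\epsilon_{t+1}+e^{-\kappa}(E_t-\epsilon_t)+o(E_t).$$
When $\vartheta>\kappa$, we have $\epsilon_t=o(\beta_2^{t/2})=o(E_t)$. When $\vartheta=\kappa$, we have $\epsilon_{t+1}/\epsilon_t\to e^{-\kappa}$. In both cases $r_t\to\kappa$.

**3. Unsampled losses are small too.** All margins tend to infinity, which gives (5). Step 1 gives $|\xi_t|=o(\rho_t^{L-1})$.

Fix $i$ and a rational $\varepsilon>0$. Conditionally on the past, $i\in B_t$ has probability at least $1/n$. By the conditional Borel–Cantelli lemma, if $a_{i,t}\ge\varepsilon\rho_t^{L-1}$ infinitely often, then almost surely $i\in B_t$ at infinitely many of those times. That would contradict (5). Thus $|a_t|=o(\rho_t^{L-1})$.

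It follows that eventually $F(w_t)\ge\log(1/E_t)$, so $t/\log t=O(\rho_t^L)$. For $j\notin S$ we have $f_j(w_t)-F(w_t)\ge c\rho_t^L$. Hence $a_{j,t}=O(t^{-2})$.

**4. The recurrence.** The first identity in (4) is exact, with
$$\gamma_t=\beta_1e^{r_{t-1}}(\rho_t/\rho_{t-1})^{L-1}.$$
It gives $\mu_{j,t}=O(t^{-2})$ for $j\notin S$. By (7),
$$
\Delta w_t=\rho_t^{1-L}\Big(\sum_{i\in S}\mu_{i,t}(P^{-1}z_i+o(1))+O(t^{-2})\Big).\tag{8}
$$
Insert this in (6) and use $\Delta\log\rho_t=O(\|\Delta w_t\|/\rho_t)$. This proves the second identity in (4).

Finally, summing (8) gives $w_t=P^{-1}\sum_{i\in S}q_{i,t}z_i+o(|q_t|)+O(1)$ with $q_t\ge0$. Hence $|q_t|\asymp\rho_t$. Dividing by $\rho_t$ and passing to a subsequence gives the KKT condition. ∎

## C CONTACTS RECUR

Fix a run as in Lemma 4 whose limit pair is regular and conflicting. All vectors are restricted to $S$, and all times are sufficiently late.

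By Euler's identity, $G\lambda$ is a positive multiple of $\mathbf 1$. Regularity therefore gives $G\succ0$ and $\pi:=G^{-1}\mathbf 1>0$. Put
$$H_t=\log\log t,\qquad A_t=|a_t|+|\mu_{t-1}|+H_t.$$
Note that $e^{-H_t}\le r_t\le C$.

**Lemma 5 (Restoring drift).** *There are a constant $M$ and a sequence $W_t\asymp|y_t|+|\mu_{t-1}|$ such that*
$$|y_t|\ge MA_t\quad\Longrightarrow\quad W_{t+1}\le W_t-cr_t.\tag{9}$$
*Moreover, $W_t+|a_t|=O(t^{1-1/L})$.*

*Proof.* Put $x_t=y_t-\frac{\gamma}{1-\gamma}G\mu_{t-1}$ and $J_t=|\xi_t|+|\mu_{t-1}|+r_t$. Then (4) becomes
$$\Delta x_t=r_t\mathbf 1-\frac{G\xi_t}{1-\gamma}+o(J_t).$$
Let $\|x\|_*^2=x^\top G^{-1}x$, and define
$$W_t=\|x_t\|_*+\delta_0\pi^\top x_t+\tfrac12\delta_0|\mu_{t-1}|.$$
For small $\delta_0>0$, this is comparable to $|y_t|+|\mu_{t-1}|$.

Suppose $|y_t|\ge MA_t$. We have $|x_t-y_t|\le CA_t$ and $y_{i,t}\le A_t$ for every $i$. For large $M$, it follows that
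$$\|x_t\|_*\ge cMA_t,\qquad \pi^\top x_t\le-c_1\|x_t\|_*,$$
with $c_1>0$ independent of $M$.

If $y_{i,t}\ge-H_t$, then $-y_{i,t}\xi_{i,t}\le H_t\xi_{i,t}$. Otherwise, (5) gives $-y_{i,t}\xi_{i,t}\le H_te^{-H_t}\le H_tr_t$. Thus $-x_t^\top\xi_t\le CA_tJ_t$. Also $\|\Delta x_t\|_*^2\le CA_tJ_t$. We obtain
$$
\begin{aligned}
\Delta\|x_t\|_*&\le\frac{x_t^\top G^{-1}\Delta x_t+\frac12\|\Delta x_t\|_*^2}{\|x_t\|_*}\le-c_1r_t+(C/M+o(1))J_t,\\
\Delta(\pi^\top x_t)&=|\pi|r_t-|\xi_t|/(1-\gamma)+o(J_t),\\
|\mu_t|-|\mu_{t-1}|&=|\xi_t|-(1-\gamma_t)|\mu_{t-1}|.
\end{aligned}
$$
Choose $\delta_0$ so that also $\delta_0|\pi|\le c_1/2$, and then choose $M$ large. The weighted sum of these three lines is at most $-cJ_t$. This proves (9).

Let $\bar\rho_t=\max_{s\le t}\rho_s$. Lemma 4 gives $A_t=O(\bar\rho_t^{L-1})$. When the premise of (9) fails, $W_{t+1}=O(A_t)$. Hence $W_t=O(\bar\rho_t^{L-1})$. By the definition of $y_t$,
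$$c\rho_t^L\le F(w_t)\le\log(1/E_t)+O(\log\rho_t)+|y_t|=O(t+\bar\rho_t^{L-1}).$$
Therefore $\bar\rho_t=O(t^{1/L})$, which gives the last assertion. ∎

Call $t$ *calm* if $|\mu_{t-1}|\le C_0$. Call $t$ a *contact for $(i,k)$* if $G_{ik}<0$ and
$$
|\mu_{t-1}|\le C_0,\qquad y_{i,t}\ge-M_1H_t,\qquad y_{k,t}\ge-M_1(a_{i,t}+H_t).\tag{10}
$$
The integers $C_0$ and $M_1$ are chosen in that order in the next proof.

**Lemma 6 (Frequent contacts).** *For all large $T$, every subinterval of $[T,2T]$ of length $T^{1-1/L}\log^2T$ contains a contact.*

*Proof.* **1. Calm times recur.** If $C_0$ is large and $|\mu_t|>C_0$, then (4) gives $\Delta(\pi^\top y_t)\le-1$. Since $|y_t|=O(t^{1-1/L})$, successive calm times near $t$ are $O(t^{1-1/L})$ apart.

**2. Bursts without contact.** Let $\tau$ be calm but not a contact, and let $\tau'$ be the next calm time. We claim that
$$|y_t|\ge MA_t\qquad(\tau\le t<\tau').\tag{11}$$

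Call $i$ *near* if $y_{i,\tau}\ge-M_1H_\tau$, and *far* otherwise. Let $\mathcal N(k)$ be the set of near $i$ with $G_{ik}<0$. Because $\tau$ is not a contact,
$$y_{k,\tau}<-M_1(a_{i,\tau}+H_\tau)\qquad(i\in\mathcal N(k)).\tag{12}$$
In particular, $\mathcal N(k)$ is empty when $k$ is near. We prove by induction on $t\in[\tau,\tau')$ that
$$
y_{i,t}\le y_{i,\tau}+C-(t-\tau)\quad(i\text{ near}),\qquad
y_{k,t}\le\tfrac12y_{k,\tau}\quad(k\text{ far}).\tag{13}
$$

Assume (13) up to time $t$, and let $t+1<\tau'$. For $s\in[\tau,t]$, write
$$\mu_s=\mu_s^{\rm old}+\mu_s^{\rm near}+\mu_s^{\rm far}.$$
The three terms come from $\mu_{\tau-1}$, from later near impulses, and from later far impulses. We have $\sum_s|\mu_s^{\rm old}|\le CC_0$. The induction hypothesis gives $|\mu_s^{\rm far}|\le Ce^{-M_1H_\tau/2}\le1$.

For near $i\notin\mathcal N(k)$, we have $G_{ki}\ge c$, because $G$ has no zero entry. Therefore (4) gives, for every $k\in S$,
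$$
\Delta y_{k,s}\le C-c|\mu_s|+C\Big(|\mu_s^{\rm old}|+\sum_{i\in\mathcal N(k)}\mu^{\rm near}_{i,s}\Big).\tag{14}
$$
These constants do not depend on $C_0$ or $M_1$. Time $s+1$ is not calm, so $|\mu_s|>C_0$. Fix $C_0$ large enough that the first two terms sum to at most $-1$.

For near $k$, summing (14) proves the first bound in (13) at time $t+1$. That bound and (5) give $\sum_s\mu_{i,s}^{\rm near}\le Ca_{i,\tau}$ for near $i$.

For far $k$, summing (14) now bounds the increase of $y_k$ by
$$C\Big(1+\sum_{i\in\mathcal N(k)}a_{i,\tau}\Big).$$
By (12) and the definition of far, this is at most $|y_{k,\tau}|/2$ when $M_1$ is large. The induction is complete.

Let $a^*$ be the largest $a_{i,\tau}$ among near examples, or zero if there are none. By (13) and $\tau'\le2\tau$, we have $A_t\le C(a^*+H_\tau)$, with $C$ independent of $M_1$. Every row of $G$ has a negative entry. So (12) and (13) provide a far $k$ with
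$$|y_{k,t}|\ge\tfrac12M_1(a^*+H_\tau).$$
Taking $M_1$ large proves (11).

**3. Conclusion.** Suppose the given interval contains no contact. By Step 1 it has a calm time among its first $O(T^{1-1/L})$ steps. From then on, (9) and (11) decrease $W_t$ by at least $c/\log T$ per step. This is incompatible with $0\le W_t=O(T^{1-1/L})$ and the length of the interval. ∎

## D THE EXPLOSIVE STRING AND THE PROOF OF THEOREM 1

Put
$$
N=\Big\lfloor\frac{\log T}{5Lb\log n}\Big\rfloor,\qquad N'=\lceil\log\log T\rceil,\qquad c_+=12Lb(M_1+1)\log n.
$$
Let $\mathcal W_T(i,k)$ be the string of $N$ pure $k$ batches followed by $2N'$ pure batches alternating $i,k,i,k,\dots$. For large $T$, its probability at any given position is
$$n^{-b(N+2N')}\ge T^{-1/(4L)}.\tag{15}$$

**Lemma 7 (Forbidden string).** *In the setting of Appendix C, suppose $r_t\ge c_+\psi_t$ eventually. For large $T$, the string $\mathcal W_T(i,k)$ does not start at any contact $\tau\in[T,2T]$ for $(i,k)$.*

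*Proof.* Suppose it does. Say that $(i,k)$ is *loaded* at $t$ if
$$a_{i,t}\ge M_2\big(1+|\mu_{t-1}|+(y_{k,t})_-\big),$$
where $M_2\ge e$ is a large constant.

**1. The first $N$ batches load the pair.** Put $t_*=\tau+N$, and let $\Theta=\sum r_t$ and $\Lambda=\sum\mu_{k,t}$, with both sums over $[\tau,t_*)$. The choice of $c_+$ gives $\Theta\ge2(M_1+1)H_\tau$.

Time $\tau$ is calm and only $k$ is sampled. Hence the other coordinates of $\mu_t$ have total sum at most $C$. Summing (4) and using $G_{ik}<0$ gives
$$
y_{i,t_*}\ge y_{i,\tau}+\tfrac12\Theta+c\Lambda-C,\qquad
y_{k,t_*}\ge y_{k,\tau}-C\Lambda-C,\qquad
|\mu_{t_*-1}|\le\Lambda+C.
$$
By (10), it follows that
$$
\begin{aligned}
a_{i,t_*}&\ge c\,e^{H_\tau}(1+a_{i,\tau})(1+\Lambda),\\
1+|\mu_{t_*-1}|+(y_{k,t_*})_-&\le CH_\tau(1+a_{i,\tau})(1+\Lambda).
\end{aligned}
$$
Since $e^{H_\tau}/H_\tau\to\infty$, the pair is loaded at $t_*$.

**2. Alternation explodes.** Suppose $(i,k)$ is loaded at $t$ and $B_t$ is pure $i$. Write $a=a_{i,t}\ge M_2$. By (5), $\mu_{i,t}\ge ca$ and $|\mu_t|\le Ca$. The other coordinates of $\mu_t$ sum to at most $a/M_2$. For large $M_2$, (4) gives
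$$y_{k,t+1}\ge c'a,\qquad y_{i,t+1}\ge-Ca,$$
with $c',C$ independent of $M_2$.

Enlarging $M_2$, we conclude that $(k,i)$ is loaded at $t+1$ and that $a_{k,t+1}\ge e^{c'a}\ge a^2$. Since $G$ is symmetric, the argument repeats. After $2N'$ steps, some normalized loss is at least
$$\exp(4^{N'})\ge\exp\big((\log T)^{\log4}\big)>T.$$
This contradicts Lemma 5. ∎

*Proof of Theorem 1.* The limit pair is not known in advance, so we first construct a null set that does not depend on it.

Fix a subset $S$, indices $i,k\in S$, and integers $C_0,M_1$. Call $t$ a *candidate* if it satisfies the inequalities (10). Whether $t$ is a candidate is determined before $B_t$ is drawn.

For $T$ a power of two, select candidates in $[T,2T]$ greedily, at least $N+2N'$ steps apart. Consider the event that at least $T^{1/(2L)}$ candidates are selected and that $\mathcal W_T(i,k)$ starts at none of them. By (15) and successive conditioning, its probability is at most $\exp(-T^{1/(4L)})$.

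These bounds are summable. So the event almost surely occurs for only finitely many $T$, simultaneously for the countably many choices of $(S,i,k,C_0,M_1)$.

Now take a run outside this null set and that of Lemma 4, and suppose it violates (a) or (b). Lemma 4 applies, and in either case $r_t\ge c_+\psi_t$ eventually.

Apply Lemma 6 to alternate subintervals of $[T,2T]$. By the pigeonhole principle, for every large $T$ some pair $(i,k)$ has at least $T^{1/(2L)}$ contacts that are $N+2N'$ or more steps apart. Greedy selection finds at least as many. Thus, for all large powers of two, some string $\mathcal W_T(i,k)$ starts at a contact for $(i,k)$. This contradicts Lemma 7. ∎

## E THE SAFE REGIMES

Put $s_t=\log(1/\epsilon_t)$, $\hat\rho_t=s_t^{1/L}$ and $\bar w_t=w_t/\hat\rho_t$. In all three cases, eventually $t^\alpha\le s_t\le Ct$ for some $\alpha>0$. In this appendix we normalize with the deterministic radius:
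$$a_{i,t}=\eta\hat\rho_t^{2L-2}e^{s_t-f_i(w_t)}.$$
Take $c_-\le\kappa/4$, so that $\beta_1e^{\vartheta_t}$ and $\beta_2e^{2\vartheta_t}$ are eventually bounded away from one.

Choose a closed ball $\mathcal B$ around $u$ with the following properties:

- the $f_i$ are $C^2$ and $F\ge1/2$ on a neighborhood of $\mathcal B$;
- $u$ is its only KKT point, and uniquely minimizes the norm on $\mathcal B\cap\{F\ge1\}$;
- in case (c), support gradients at any two points near $\mathcal B$ have inner product at least $c$, and $f_j\ge F+c$ there for $j\notin S$.

Choose $N_1>\|u\|$ so that $\{w\in\mathcal B:F(w)\ge1,\ \|w\|\le N_1\}$ lies in the interior of $\mathcal B$.

### E.1 ENTRY AND REMOVAL OF MOMENTUM

For small $\varepsilon_*>0$, let $T$ be the first time with $s_T\ge(1-\varepsilon_*)F(w_1)$. As $\varrho\to\infty$, the time $T$ tends to infinity and is polynomially bounded in $\varrho$.

Up to time $T$, as long as $\|w_t-w_1\|\le1$, the quantities $\|g_t\|$, $\|m_t\|$ and $\|v_t\|_\infty^{1/2}$ are at most $e^{-c\varrho^L}\epsilon_t$. The total displacement is therefore exponentially small.

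Choose $U$ and $\varepsilon_*$ small. For large $\varrho$, we then have $\bar w_T\in\mathcal B$ and $\|\bar w_T\|\le N_1$, and $a_T$ is exponentially small. Let $\zeta$ be the first time after $T$ at which $\bar w_t\notin\mathcal B$. All estimates below are uniform over runs and over $T\le t<\zeta$ once $T$ is large.

Suppose $|a_s|\le A$ for $T\le s\le t$, where $1\le A\le\hat\rho_t^{(L-1)/2}$. Since $\eta\|g_s\|/\epsilon_s\le C|a_s|\hat\rho_s^{1-L}$, geometric summation gives
$$
\eta(\|m_t\|+\|v_t\|_\infty^{1/2})/\epsilon_t\le CA\hat\rho_t^{1-L},\qquad
C_{1,t}D_t/\epsilon_t=I+O(A\hat\rho_t^{1-L}).
$$
In particular, each margin changes by at most $CA$ in one update.

Define
$$
\bar\eta_t=(1-\beta_1)\sum_{j\ge0}\frac{\beta_1^j\eta}{\epsilon_{t+j}}\asymp\frac\eta{\epsilon_t},\qquad
\tilde w_t=w_t-\frac{\beta_1}{1-\beta_1}\bar\eta_tm_{t-1}.
$$
Then $\|\tilde w_t-w_t\|\le CA\hat\rho_t^{1-L}$. The identity $\bar\eta_t=(1-\beta_1)\eta/\epsilon_t+\beta_1\bar\eta_{t+1}$ gives
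$$
\Delta\tilde w_t=-\bar\eta_tg_t+\mathrm{err}_t
=\hat\rho_t^{2-2L}\sum_i\xi_{i,t}\nabla f_i(w_t)+\mathrm{err}_t.\tag{16}
$$
Here $\xi_{i,t}\asymp a_{i,t}\mathbf 1_{\{i\in B_t\}}$ and $\|\mathrm{err}_t\|=O(A\hat\rho_t^{1-L})\,\eta\|m_t\|/\epsilon_t$.

### E.2 THE NORMALIZED LOSSES STAY SMALL

**Lemma 8.** *If $c_-$ is small, then with probability tending to one, $|a_t|\le\hat\rho_t^{(L-1)/2}$ for all $T\le t<\zeta$. In cases (a) and (b), the bound improves to $|a_t|\le1$.*

*Proof.* **1. A distance inequality.** Put $\sigma_t=c_-\psi_t$ in case (a) and $\sigma_t=2c_-$ in case (b). Define
$$
s_t^+=s_t+\log(\eta\hat\rho_t^{2L-2}/\sigma_t),\qquad e_{i,t}=s_t^+-f_i(w_t),\qquad e_t=\max_ie_{i,t}.
$$
Then $a_{i,t}=\sigma_t\exp(e_{i,t})$ and $0\le\Delta s_t^+\le2\sigma_t$. Put
$$\Phi_t=\hat\rho_t^{L-1}\operatorname{dist}\big(\tilde w_t,\{F\ge s_t^+\}\big),$$
so that $\Phi_T=0$. Stop at the first time $\zeta'$ at which $|a_t|>1$ or $t=\zeta$.

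For $t\le\zeta'$, the Lipschitz bound on $F$ and radial rescaling of $w_t$ give, respectively,
$$ce_t-C\le\Phi_t\le C(1+(e_t)_+).$$
In particular, $\Phi_t\le C\log(1/\sigma_t)$.

Let $t<\zeta'$, and let $q$ be a point of $\{F\ge s_t^+\}$ nearest to $\tilde w_t$. Taylor's theorem gives
$$\nabla f_i(w_t)^\top(q-\tilde w_t)\ge e_{i,t}-C.$$
Expand the square and use $|\xi_t|\le C$. This yields
$$
\hat\rho_t^{2L-2}\|q-\tilde w_t+\bar\eta_tg_t\|^2\le\Phi_t^2-2\sum_i\xi_{i,t}(e_{i,t}-C).
$$
Terms with $e_{i,t}<C$ add at most a constant times $\sigma_t$, because $\xi_{i,t}\le C\sigma_t\exp(e_{i,t})$.

Rescaling $q$ radially to the level $s_{t+1}^+$ adds at most $C\sigma_t$ to the normalized distance. The error in (16) and the change in $\hat\rho_t$ add $o(\sigma_t)$. Hence, for $\Phi_t\ge1$,
$$\Delta\Phi_t\le C\sigma_t-\Phi_t^{-1}\sum_i\xi_{i,t}(e_{i,t}-C)_+.$$
For every value of $\Phi_t$ we have $\Delta\Phi_t\le C$.

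Thus, when $\Phi_t\ge\Phi_0$ for a large constant $\Phi_0$:

- every batch gives $\Delta\Phi_t\le C\sigma_t$;
- a batch containing an $i$ with $e_{i,t}\ge e_t/2$ gives $\Delta\Phi_t\le(C-c\exp(c\Phi_t))\sigma_t$.

None of these constants depends on $c_-$.

**2. Case (a).** A worst example is drawn with probability at least $1/n$. Choose $c_2$ small and then $\Phi_0$ large. On $\{\Phi_t\ge\Phi_0\}$ we get
$$
\mathbb E\big[\exp(c_2\Delta\Phi_t/\sigma_t)\mid\text{past}\big]\le e^{Cc_2}\Big(1-\frac1{2n}\Big)\le1-\frac1{4n}.
$$
Put $Z_t=\mathbb E[\exp(c_2\Phi_t/\sigma_t)\mathbf 1_{\{t\le\zeta'\}}]$. Since $\Phi_{t+1}(\sigma_{t+1}^{-1}-\sigma_t^{-1})=o(1)$,
$$Z_{t+1}\le\Big(1-\frac1{5n}\Big)Z_t+e^{C/\sigma_t}.$$
As $\sigma_t$ is nonincreasing, $Z_t\le5ne^{C/\sigma_t}$.

If $\zeta'=t<\zeta$, then $e_t\ge\log(1/(n\sigma_t))$, so $\Phi_t\ge c\log(1/\sigma_t)$. For small $\sigma_t$, Markov's inequality gives
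$$
\mathbb P(\zeta'=t<\zeta)\le\exp\Big(-c_3\frac{\log(1/\sigma_t)}{\sigma_t}\Big).\tag{17}
$$
For $\sigma_t=c_-\psi_t$, the right side is $t^{-(c_3+o(1))/c_-}$. This is at most $t^{-2}$ when $c_-$ is small. Its sum over $t\ge T$ tends to zero.

**3. Case (b).** Every example appears in any $K=2n/b$ consecutive batches. Before $\zeta'$, each $e_{i,t}$ changes by at most $C$ per step.

Suppose $\Phi_t\ge\Phi_1$, with $\Phi_1$ large in terms of $K$. An example that is worst at time $t$ then satisfies $e_{i,s}\ge e_s/2$ during the next $K$ steps, and $\Phi_s\ge c\Phi_1\ge\Phi_0$ during those steps. So, unless the process stops first,
$$\Phi_{t+K}\le\Phi_t+(CK-c\exp(c\Phi_1))\sigma_t\le\Phi_t.$$
Hence $\Phi_t\le\Phi_1+2CK$ for all $t\le\zeta'$. It follows that $|a_t|\le Cc_-<1$, so $\zeta'=\zeta$.

**4. Case (c).** Put $K_t=\lceil3n\log t\rceil$. Except with probability $n\sum_{t\ge T}t^{-3}$, every example appears in every interval $[t,t+K_t)$ with $t\ge T$.

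Work up to the first violation of the claimed bound. Nonsupport contributions and the momentum inherited at $T$ are exponentially small. The rest of $-m_t$ is a nonnegative combination of support gradients. Their positive inner products give, for $i\in S$,
$$\Delta\log a_{i,t}\le2\vartheta-c\,a_{i,t}\mathbf 1_{\{i\in B_t\}}.$$

Suppose $a_{i,t}$ rises above $t^\vartheta$. Within $K_t$ steps it either falls back or is sampled. In the latter case its logarithm, still $O(\log t)$, drops by at least $ct^\vartheta-2\vartheta$ and becomes negative. Hence $|a_t|\le t^{C\vartheta}$. Since $\hat\rho_t^L\sim\vartheta t$, this is below $\hat\rho_t^{(L-1)/2}$ for small $c_-$. ∎

### E.3 CONVERGENCE OF THE DIRECTION

Work on the event of Lemma 8. There $F(\bar w_t)\ge1-o(1)$ for $t<\zeta$. Let $t_0=T$, and let $t_{j+1}$ be the first later time with $s_t\ge2s_{t_j}$.

**Lemma 9.** *For every $\varepsilon>0$ there are $\delta_1>0$ and $T_\varepsilon$ with the following property. If $T_\varepsilon\le t_j<\zeta$ and $\|\bar w_{t_j}\|\le N_1$, then $t_{j+1}<\zeta$ and*
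$$
\max_{t_j\le t\le t_{j+1}}\|\bar w_t\|\le\|\bar w_{t_j}\|+\varepsilon,\qquad
\|\bar w_{t_{j+1}}\|\le\max\{\|u\|+\varepsilon,\ \|\bar w_{t_j}\|-\delta_1\}.
$$

*Proof.* Otherwise there is a sequence of violating blocks, possibly from different runs, with $t_j\to\infty$ and $\delta_1\to0$. Stop each block at $\min(t_{j+1},\zeta)$.

Interpolate $X=\tilde w_t/\hat\rho_{t_j}$ and $\varsigma=s_t/s_{t_j}$ linearly, giving update $t$ the duration $(|\xi_t|+\vartheta_t)/s_{t_j}$. These durations tend to zero uniformly. Summing the momentum recursion over any part of the block gives
$$\sum_t\eta\|m_t\|/\epsilon_t\le C\hat\rho_{t_j}^{1-L}\Big(\hat\rho_{t_j}^{(L-1)/2}+\sum_t|\xi_t|\Big).$$
So the accumulated error in (16) vanishes on bounded intervals of the new time. Apart from this error, the paths are uniformly Lipschitz.

Pass to a locally uniform limit of the paths and a weak-* limit of their coefficients. The limit satisfies, almost everywhere,
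$$
X'=\sum_iq_i\nabla f_i(X),\qquad q\ge0,\quad\varsigma'\ge0,\quad|q|+\varsigma'\ge c,\quad F(X)\ge\varsigma.
$$
Moreover, $q_i=0$ almost everywhere on $\{f_i(X)>\varsigma\}$. Indeed, on compact parts of that set, $a_{i,t}$ is exponentially small in $s_{t_j}$, while a block has only polynomially many updates.

The Lipschitz function $f_i(X)-\varsigma$ has derivative zero almost everywhere on its zero set. Together with Euler's identity, this gives
$$\|X'\|^2=|q|\varsigma',\qquad X^\top X'=L\varsigma|q|.$$
By Cauchy–Schwarz, $L^2\varsigma^2|q|\le\|X\|^2\varsigma'$. Hence $\varsigma'\ge c$, so the blocks have bounded duration. Also,
$$(\log\|X\|)'=\frac{L\varsigma|q|}{\|X\|^2}\le\frac{\varsigma'}{L\varsigma}.$$

Thus the feasible path $X/\varsigma^{1/L}$ has nonincreasing norm, at most $N_1$. It cannot reach the boundary of $\mathcal B$, so $\varsigma$ runs from $1$ to $2$.

If the norm of this path is constant, equality holds in Cauchy–Schwarz with $|q|>0$. Then $X$ is a nonnegative combination of active gradients, so $X/\varsigma^{1/L}$ is a KKT point and equals $u$. Otherwise the final norm is strictly smaller than the initial norm. In either case, the approximating blocks eventually satisfy all the stated conclusions, a contradiction. ∎

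*Proof of Theorem 2.* Apply Lemma 9 with $\varepsilon=N_1-\|u\|$. For large $T$, induction gives $\zeta=\infty$ and $\|\bar w_{t_j}\|\le N_1$ for all $j$.

Applying it with arbitrary $\varepsilon$ gives $\limsup_t\|\bar w_t\|\le\|u\|$. Every limit point of $\bar w_t$ is feasible and lies in $\mathcal B$. Hence $\bar w_t\to u$, and $-\log R(w_t)=F(w_t)+O(1)\sim s_t$.

By Lemma 8 and Section E.1, $D_t/\epsilon_t\to I$ and the margin increments are $O(\hat\rho_t^{(L-1)/2})$. So the run settles. In cases (a) and (b) we may take $A=1$, which bounds the increments. ∎

## F PROOF OF COROLLARY 3

Write $P=\operatorname{Diag}(Q,d_1,\dots,d_{L-1})$, where $Q$ is $2\times2$, and let $h=\prod_lh_l$. At a KKT point of (2), with multipliers $\lambda_i$ for the gradients $\nabla f_i$ and $\Lambda=\lambda_1+\lambda_2$,
$$Qx=h(\lambda_1p_1+\lambda_2p_2),\qquad d_lh_l^2=\Lambda=x^\top Qx.$$
We have $p_1^\top Q^{-1}p_2=-\delta\operatorname{tr}Q^{-1}<0$. If one multiplier vanished, the corresponding margin would be negative. So both multipliers are positive and both constraints are active. Since $p_1,p_2$ are independent, the pair is regular.

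Put $\bar p=(p_1+p_2)/2$. From $h\,\bar p^\top x=1$ and Cauchy–Schwarz,
$$\frac1\Lambda\le h^2\bar p^\top Q^{-1}\bar p=\frac{h^2(1-\delta)^2}{4}\operatorname{tr}Q^{-1}.$$
Therefore
$$
\nabla f_1^\top P^{-1}\nabla f_2=h^2p_1^\top Q^{-1}p_2+\frac{L-1}\Lambda
\le h^2\operatorname{tr}Q^{-1}\Big(\frac{(L-1)(1-\delta)^2}4-\delta\Big)<0.
$$
Every KKT pair is thus regular and conflicting.

For $P=I$, the two active constraints determine $hx$, and $|h_l|=\|x\|$. So there are $2^{L-1}$ KKT points, all of the same norm. A global minimizer exists and is a KKT point. Hence all these points are isolated global minimizers, and Theorem 2(a,b) applies at each.

Let $c_+$ be the largest of their constants $c_+(u)$. By Lemma 4, a settling run almost surely settles at a KKT pair, with $P=I$ when $\vartheta<\kappa$. Theorem 1 excludes every such pair. ∎
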